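# A Minimalist Example Where Fast Training Requires Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates that train neural networks quickly often make the loss spike. Is this instability necessary, or could better step sizes be equally fast and keep the loss under control? Existing separations compare large steps only with restricted families of stable ones, and for quadratics spikes can always be avoided. We show that they cannot be avoided for a two-layer diagonal linear network with irrelevant large-scale features. When the input has condition number $\kappa$, gradient descent with a fixed warm-up schedule and a polynomially small perturbation converges in $O(\log^2\kappa)$ steps. In contrast, every step-size sequence that keeps the loss within a constant factor of its initial value needs $\tilde\Omega(\sqrt\kappa)$ steps, even if it is chosen with hindsight. More generally, training in $T$ steps forces a spike of height $\tilde\Omega(\kappa^2/T^4)$. For unperturbed gradient descent on a width-one network with a skip weight, we obtain a separation of two steps against $\tilde\Theta(\sqrt\kappa)$.

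## 1 Introduction

Classical step-size selection is built on descent. The rule $\eta<2/S$, where the sharpness $S$ is the top Hessian eigenvalue, is meant to lower the loss at every step of gradient descent (GD). So are exact, Armijo and Wolfe line searches.

Neural network training departs from this principle. Cohen et al. (2021) found that GD runs at the *Edge of Stability* (EoS), with a non-monotone loss. Roulet et al. (2024) observed that line searches lose in the long run to rules that allow instability. Naganuma et al. (2026) report that many of the best schedules they found have non-monotone loss curves. These findings raise a basic question:

> *Is instability necessary for fast training, or can some choice of step sizes match its speed without letting the loss spike?*

Two lines of work bear on this question. The first proves that unstable steps help on convex problems. For separable logistic regression, Wu et al. (2024) obtain loss $\tilde O(1/T^2)$ with a large constant step, whereas monotone constant steps give $\Omega(1/T)$. That gap is a consequence of keeping the step constant. Line searches (Vaswani and Babanezhad, 2025) and increasing schedules (Kale et al., 2026) are faster still, and their loss is monotone.

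The second line argues that instability helps by flattening the landscape (Gilmer et al., 2022; Kalra and Barkeshli, 2024; Roulet et al., 2024; Cohen et al., 2025). Its evidence comes from experiments and approximate models, so it leaves open that a better descent rule could do as well.

We prove that instability can be necessary. Our starting point is the minimalist example of L. Liu et al. (2025), which pairs a small-scale relevant feature with a large-scale irrelevant one. The weight on the irrelevant feature evolves by a product of scalar multipliers. When this product grows, the loss spikes and the outer weight shrinks, which lowers the sharpness. We use many irrelevant features and arrange that such spikes are the *only* quick way to lower it. We obtain three results:

1. A fixed warm-up schedule trains a diagonal linear network in a number of steps polylogarithmic in the condition number $\kappa$.
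2. On an explicit instance, every schedule that succeeds in $T$ steps raises the loss by a factor $\tilde\Omega(\kappa^2/T^4)$.
3. Hence every line search, and every other schedule with bounded loss, is exponentially slower than warm-up on that instance.

To our knowledge, this is the first superpolynomial separation between unstable training and *all* stable step-size sequences.

We also draw two connections to existing results. On quadratics, reordering the steps removes spikes at no cost, so the phenomenon is nonlinear. On the width-one network of L. Liu et al. (2025) with one added skip weight, a separation holds for exact GD, and our lower bound is tight up to a logarithmic factor.

## 2 Related Works

Large steps can reduce sharpness through catapults (Lewkowycz et al., 2020), balancing (Wang et al., 2022) and self-stabilization (Damian et al., 2023). We use the discrete balancing identity familiar from this literature. Even et al. (2023) study the implicit bias of large steps in diagonal networks. From L. Liu et al. (2025) we take the data model, the split of the loss into an oscillatory part and a convergent part, and the control of sharpness through products of multipliers. Their paper analyzes a constant learning rate with clipping and does not compare step-size rules.

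Long steps accelerate convex optimization (Young, 1953; Oymak, 2021; Grimmer, 2024; Altschuler and Parrilo, 2025), and their ordering affects stability (Agarwal et al., 2021). Beyond Wu et al. (2024), lower bounds for monotone GD are known for constant steps on regularized logistic regression (Wu et al., 2025) and for a one-parameter family of adaptive steps (Zhang et al., 2025). Our bound covers arbitrary sequences. Its core is the classical polynomial method (Nemirovski and Yudin, 1983), together with an argument that a bounded loss keeps the irrelevant weights in their linear regime.

Y. Liu et al. (2025) and Alimisis et al. (2025) prove benefits of warm-up when the curvature is bounded in terms of the loss. In those analyses the step size follows a curvature that falls as the loss falls. In our example the step size has to force the curvature down.

A slowly crossed stability threshold produces a delayed instability (Neishtadt, 1987; see Itin, 2026, for optimizers). We use a small perturbation to bound this delay.

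## 3 Setup

We consider regression with input $x\in\mathbb R^d$ and response $y$, where
$$\mathbb E[xx^\top]=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad 1\le\lambda_i\le\kappa,\qquad \mu_i:=\mathbb E[x_iy]\in[-1,1].$$
The model is the two-layer diagonal network $f(x;\theta)=\sum_i\alpha_i\beta_ix_i$. Its excess square loss is
$$L(\theta)=\sum_{i=1}^d\frac{e_i^2}{2\lambda_i},\qquad e_i=\lambda_i\alpha_i\beta_i-\mu_i .$$

**Definition 3.1 (Coordinate sharpness).** Let $S_i=\lambda_i(\alpha_i^2+\beta_i^2)$. This is the nonzero eigenvalue of the $i$-th block of the Gauss–Newton matrix.

We initialize $\alpha_i(0)=1$ and $\beta_i(0)=s\ge0$. Given step sizes $\eta_t\ge0$, we run
$$
\begin{aligned}
\alpha_i(t+1)&=\alpha_i(t)-\eta_t\big(e_i(t)+\sigma\xi_i(t)\big)\beta_i(t),\\
\beta_i(t+1)&=\beta_i(t)-\eta_t\big(e_i(t)+\sigma\xi_i(t)\big)\alpha_i(t),
\end{aligned}\tag{1}
$$
where the $\xi_i(t)$ are independent uniform signs. For $\sigma=0$ this is exact GD. For $\sigma>0$, each $\mu_i$ is evaluated with an error $\pm\sigma$. There is no clipping. We write $L(t)=L(\theta(t))$.

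**The warm-up schedule.** Let $\sigma,\delta\in(0,1/2]$, and let $c>0$ be a sufficiently small absolute constant. Set
$$\ell=\ln\frac{d\kappa}{\sigma\delta},\qquad \gamma=\frac c\ell,\qquad n=\Big\lfloor\frac{\ln\kappa}{\ln(1+\gamma)}\Big\rfloor,\qquad \bar\eta_t=\frac\gamma\kappa(1+\gamma)^t .$$
The learning rate grows geometrically and is then halved:
$$\eta_t=\bar\eta_t\quad(t<n),\qquad \eta_t=\bar\eta_n/2\quad(t\ge n).\tag{2}$$
It depends on the data only through $d$ and $\kappa$.

**The hard instance.** Let $\kappa$ be a large integer. There is one relevant feature, $y=x_1$, with $\lambda_1=\mu_1=1$. For each $k\in\{1,\dots,\kappa\}$ there is a group $G_k$ of $m_k=\lceil\kappa^8/k^2\rceil$ irrelevant features, with $\lambda_i=k$ and $\mu_i=0$. We take $s^2=\kappa^{-8}/(4\ln\kappa)$. Then $d\le2\kappa^8$, and
$$L(0)=\tfrac12(1-s)^2+\tfrac12s^2\sum_kk\,m_k=\tfrac58+o(1).$$
In particular, $L(0)\in[1/2,1]$ for large $\kappa$.

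## 4 Theoretical Results

Section 4.1 shows that warm-up is fast on every problem of Section 3. Section 4.2 shows that on the hard instance every fast schedule must produce a spike. The proofs are in Appendix A.

### 4.1 Dynamics Under Warm-Up

Under schedule (2), each coordinate passes through up to three phases.

**Phase 1: Stable approach.** The product $\eta_tS_i$ rises but stays well below $2$.

**Phase 2: Self-stabilization.** Whenever $\eta_tS_i$ stays clearly above $2$, the residual grows until it pushes $S_i$ down. The sharpness therefore decreases as fast as the learning rate increases.

**Phase 3: Convergence.** After the halving, all coordinates are stable and converge linearly.

**Theorem 4.1 (Fast Convergence).** *Consider any problem of Section 3 with $s\le\gamma$. With probability at least $1-\delta$, schedule (2) gives*
$$L(T)\le5d\sigma^2\qquad\text{at}\qquad T=n+\Big\lceil\frac{13}\gamma\ln\frac1{\gamma\sigma}\Big\rceil=O\Big(\log^2\frac{d\kappa}{\sigma\delta}\Big).$$

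The speed comes from the following behavior of the sharpness.

**Lemma 4.2.** *On the event of Theorem 4.1, each coordinate $i$ has an entry time $t_i\le\infty$ such that, for $t\le n$:*

*(i) $\bar\eta_tS_i(t)\le1.2$ if $t<t_i$;*

*(ii) $1\le\bar\eta_tS_i(t)\le2.2$ if $t\ge t_i$;*

*(iii) $1/2\le S_i(n)\le3/\gamma$.*

**Instability as a preconditioner.** Initially the $S_i$ can differ by a factor $\kappa$. By (iii), after warm-up they differ by a factor $O(\ell)$. A single scalar learning rate has rescaled each feature separately.

**Role of the outer weights.** In L. Liu et al. (2025), both features share one outer weight. Shrinking it also slows the relevant feature, and the resulting rate does not depend on $\eta$. Here the relevant feature has its own outer weight, so it benefits from the larger step.

**Role of the perturbation.** A stable stretch can make a residual extremely small, which delays the next self-stabilization. The perturbation limits this delay. Its size enters the running time only through $\log(1/\sigma)$.

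### 4.2 Necessity of Loss Spikes

**Theorem 4.3 (Spike–Time Trade-off).** *Consider the hard instance with $\kappa$ sufficiently large and $0\le\sigma\le1/\kappa$. With probability at least $1-e^{-\kappa}$, and surely if $\sigma=0$, the following holds simultaneously for all $T\ge1$ and all $\eta_0,\dots,\eta_{T-1}\ge0$:*
$$L(T)\le\frac18\quad\Longrightarrow\quad\max_{t\le T}L(t)\ \ge\ \frac{10^{-8}\,\kappa^2}{T^4\ln\kappa}.$$

Since the statement is simultaneous over schedules, the step sizes may depend on the data and even on future perturbations.

The proof has three ingredients. Learning the relevant feature requires $\sum_t\eta_t\ge1/10$. If $T\ll\sqrt\kappa$, this makes $\prod_t(1-\eta_t\lambda)$ large on an interval of variances. Finally, while the loss is small, the outer weights of the corresponding features barely move, so nothing offsets this amplification.

**Corollary 4.4 (Exponential Separation).** *Fix $a\ge5$, and consider the hard instance with $\sigma=\kappa^{-a}$ and $\delta=1/\kappa$. For large $\kappa$, with probability at least $1-2/\kappa$:*

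*(i) schedule (2) reaches loss at most $1/8$ in $O(a^2\log^2\kappa)$ steps;*

*(ii) for every $B\ge1$, any schedule that reaches loss at most $1/8$ while keeping $L(t)\le B\,L(0)$ takes at least*
$$\frac{\sqrt\kappa}{100\,(B\ln\kappa)^{1/4}}$$
*steps. This bound also holds for $\sigma=0$.*

The case $B=1$ covers exact, Armijo and Wolfe line searches, as well as the non-monotone search of Grippo et al. (1986). At the other extreme, every schedule with polylogarithmic running time raises the loss by a factor of at least $\kappa^{2-o(1)}$.

## 5 Connection with Existing Results

We now compare our results with long-step methods for quadratics and with the width-one example. The proofs are in Appendix B.

### 5.1 Connection with Long Steps on Quadratics

Chebyshev and cyclical schedules can also produce large spikes. The following elementary observation, which we regard as folklore, shows that such spikes are avoidable.

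**Proposition 5.1.** *Let $F$ be a convex quadratic with minimum value $0$. Suppose exact GD with nonnegative steps moves from $w_0$ to $w_T$. Then the same steps in nondecreasing order also end at $w_T$, and every iterate has value at most $F(w_0)+F(w_T)$.*

Thus a quadratic never requires the loss to rise above twice its initial value. The difference in a network is that a spike changes the curvature seen by all later steps.

### 5.2 Connection with the Width-One Example

The perturbation allows one fixed schedule to work for a whole class of problems. If the schedule may depend on the instance, a separation holds without it. Take the width-one network of L. Liu et al. (2025), and pass the relevant feature through a skip weight:
$$f(x;\theta)=\alpha\sum_{k=1}^{\kappa}\beta_kx_k+b\,x_0,\qquad y=\nu x_0,\qquad \nu=\kappa^{-2}.$$
The features are uncorrelated, with $\mathbb Ex_0^2=1$ and $\mathbb Ex_k^2=k$. The loss is
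$$L=\tfrac12\alpha^2\sum_kk\beta_k^2+\tfrac12(b-\nu)^2.$$
We start from $\alpha=1$, $b=0$ and $\beta_k=\nu/(2k\sqrt{\ln\kappa})$, so that $L(0)\in[\nu^2/2,\nu^2]$.

**Theorem 5.2 (Separation for Exact GD).** *For large $\kappa$, unperturbed GD on this problem has the following properties.*

*(i) Some schedule reaches $L=0$ in two steps.*

*(ii) Every nonnegative schedule with $L(T)\le\nu^2/8$ has $\max_{t\le T}L(t)\ge10^{-8}\nu^2\kappa^2/(T^4\ln\kappa)$.*

*(iii) Some schedule reaches $L\le\nu^2/8$ in $\lceil3\sqrt\kappa\rceil$ steps without ever exceeding $L(0)$.*

By (ii) and (iii), the best running time with bounded loss is of order $\sqrt\kappa$, up to a factor $(\ln\kappa)^{1/4}$. The schedule in (i) is finely tuned. It creates a spike of exactly the height that sends the outer weight to zero.

## 6 Discussion

### 6.1 Implications for Learning Rate Tuners

Roulet et al. (2024) suggest that enforcing monotonicity can disable the mechanism that controls sharpness. Theorem 4.3 shows that refining the acceptance test cannot repair this in general. On our instance, any tuner that rejects steps which raise the loss far above its initial value is exponentially slower than plain warm-up.

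### 6.2 Scope of the Example

Our lower bounds concern GD with a scalar step size. A method with an explicit diagonal preconditioner can avoid them. Theorem 4.1 requires uncorrelated features, and we have not optimized its constants or the dimension of the hard instance. Our fast schedules also vary in time. Whether a *constant* learning rate can be superpolynomially faster than every descent schedule on a neural network remains open.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

Fix a coordinate and drop its index. Constants in $O(\cdot)$ are absolute and independent of $c$. Since $\ell\ge1$, we have $\gamma\le c$, so choosing $c$ small makes $\gamma$ small.

For a step size $\eta\le\gamma$, define
$$r=\eta e,\qquad z=\eta\lambda\alpha\beta=r+\eta\mu,\qquad g=r+\eta\sigma\xi,$$
$$D=\eta\lambda(\alpha^2-\beta^2),\qquad P=\eta S=\sqrt{D^2+4z^2},\qquad H=P-gz .$$
Note that $|z-r|\le\eta$ and $|g-r|\le\eta$. Let primes denote the next iterate. Update (1) reads $\alpha'=\alpha-g\beta$ and $\beta'=\beta-g\alpha$. Expanding gives
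$$\alpha'^2-\beta'^2=(1-g^2)(\alpha^2-\beta^2),\qquad e'=(1-H)e-H\sigma\xi.\tag{3}$$
Because $|z|\le P/2$,
$$H\ge P\,(1-|g|/2).\tag{4}$$
If $0\le H\le4/3$, then $2|1-H|+H\le2$, and (3) yields
$$(|e'|-2\sigma)_+\le|1-H|\,(|e|-2\sigma)_+.\tag{5}$$

In this subsection, quantities at time $t\le n$ are computed with $\eta=\bar\eta_t\le\gamma$. Let $t_{\rm in}$ be the first $t\le n$ with $D_t\ge1.1$, and let $t_{\rm in}=\infty$ if there is none. Define
$$\Phi=D+5r^2,\qquad \Psi=D-4r^2,\qquad \mathcal K=\{(D,r):\ \Phi\le2.1,\ r^2\le0.05,\ \Psi\ge1\}.$$

**Proposition A.1.** *With probability at least $1-\delta$, every coordinate satisfies:*

*(a) $\alpha(t)^2-\beta(t)^2\ge1/2$ and $|e(t)|\le\lambda\gamma+1$ for $t\le\min(t_{\rm in},n)$;*

*(b) $(D_t,r_t)\in\mathcal K$ for $t_{\rm in}\le t\le n$.*

*Proof.* **Step 1: the stable approach.** Claim (a) holds at $t=0$ because $s\le\gamma$. Suppose it holds up to some $t<\min(t_{\rm in},n)$. Then $D_t<1.1$ implies $\bar\eta_t\lambda\le2.2$. Hence, for $j\le t$,
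$$\max(|r_j|,|z_j|,|g_j|)\le\bar\eta_j(\lambda\gamma+2)\le4.2\,\gamma\,(1+\gamma)^{j-t}.$$
It follows that $\sum_{j\le t}g_j^2=O(\gamma)$. By (3), $\alpha^2-\beta^2\ge1-O(\gamma)\ge1/2$ at time $t+1$. Also $0\le H_t\le1.1+O(\gamma)$, so (5) gives $|e(t+1)|\le\max(|e(t)|,2\sigma)\le\lambda\gamma+1$. This proves (a).

Since $D_0\le\gamma$, we have $t_{\rm in}\ge1$. If $t_{\rm in}\le n$, then at that time $1.1\le D\le1.1(1+\gamma)$ and $r=O(\gamma)$. The state therefore lies in $\mathcal K$, with $\Phi\le1.2$.

**Step 2: one step from $\mathcal K$.** Suppose $(D,r)\in\mathcal K$ at a time $t<n$, and put $H^\circ=\sqrt{D^2+4r^2}-r^2$. Then $H=H^\circ+O(\gamma)$, and
$$1\le D-r^2\le H^\circ\le\max(D,2)\le2.1 .$$
The upper bound holds because $\sqrt{D^2+4r^2}\le D+r^2$ for $D\ge2$, and $H^\circ$ increases with $D$. By (3),
$$D'=(1+\gamma)D(1-g^2)=D(1-r^2)+O(\gamma),\qquad r'=(1-H^\circ)r+O(\gamma).$$

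*The bound on $r^2$ persists.* If $D\ge1.9$, then $r^2\le0.04$, so $(H^\circ-1)^2r^2\le0.0484$. If $D\le1.9$, then $H^\circ\le\sqrt{3.81}<1.96$, so $(H^\circ-1)^2r^2\le0.047$. In both cases $r'^2\le0.05$.

*The bound on $\Psi$ persists.* If $D\ge1.3$, then $\Psi'\ge1.3\cdot0.95-0.2-O(\gamma)\ge1$. If $D\le1.3$, then $H^\circ\le\sqrt{1.89}<1.4$, so $r'^2\le0.32r^2+O(\gamma^2)$. Using $g^2\le1.1r^2+11\gamma^2$, we also get $D'\ge D-1.43r^2+0.9\gamma-O(\gamma^2)$. Hence
$$\Psi'-\Psi\ge(4-1.28-1.43)\,r^2+0.9\gamma-O(\gamma^2)\ge0 .$$

*The function $\Phi$ rises slowly.* The coefficient $5(H^\circ-1)^2-D$ is at most $4.05$ if $D\ge2$, and at most $4$ if $D\le2$. So, for an absolute constant $C_1\ge1$,
$$\Phi'\le\Phi-r^2/2+C_1\gamma.\tag{6}$$

Thus the state can leave $\mathcal K$ only by violating $\Phi\le2.1$.

**Step 3: a good event.** Call step $t$ *aligned* if $\xi(t)=\mathrm{sign}\,e(t)$, with $\mathrm{sign}\,0=1$. Since $e(t)$ depends only on earlier signs, the alignment indicators are independent fair coins.

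Let $N=\lfloor10^{-3}/(C_1\gamma)\rfloor$, so that $N\ge\ell/(2000C_1c)$ for small $c$. Consider the event that, for every coordinate, every window of $\lfloor N/2\rfloor$ consecutive steps in $[0,n)$ contains $30$ consecutive aligned steps. It fails with probability at most
$$d\,n\,(1-2^{-30})^{\lfloor N/60\rfloor}.$$
We have $d\le\delta e^\ell$ and $n\le2\ell^2/c$, so this is at most $\delta$ for small $c$. We work on this event from now on.

**Step 4: the state never leaves $\mathcal K$.** Suppose it first leaves at a time $t_{\rm out}\le n$. Then $\Phi_{t_{\rm out}}>2.1$. Since $\Phi_{t_{\rm in}}\le1.2$, inequality (6) gives $t_{\rm out}-t_{\rm in}>N$. For $t_{\rm out}-N\le t<t_{\rm out}$, summing (6) gives
$$2.1<\Phi_t-r_t^2/2+10^{-3}.$$
Together with $\Phi_t\le2.1$, this implies $r_t^2\le0.002$ and $D_t\ge2.089$. Therefore $2.08\le H_t\le2.2$ during these $N$ steps.

By (3), an aligned step in this range has $|e'|\ge|e|+2\sigma$. Hence $|e|\ge60\sigma$ at some time within the first $\lfloor N/2\rfloor$ steps. From then on, whatever the signs,
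$$|e'|\ge1.08|e|-2.2\sigma\ge1.04|e|.$$
It follows that $|e(t_{\rm out}-1)|\ge\sigma\cdot1.04^{N/2-1}$.

On the other hand, $|e|=|r|/\bar\eta_t\le\kappa/\gamma$ on $\mathcal K$. Thus $1.04^{N/2-1}\le\kappa/(\gamma\sigma)\le\ell e^\ell/c$. For small $c$, this contradicts $N\ge\ell/(2000C_1c)$. This proves (b). ∎

To deduce Lemma 4.2, take $t_i=t_{\rm in}$. Before that time, (a) gives $0<D<1.1$ and $z=O(\gamma)$, so $P\le1.2$. On $\mathcal K$ we have
$$1\le D\le P\le\sqrt{2.1^2+0.2}+2\gamma\le2.2 .$$
This proves (i) and (ii). Since $\gamma/(1+\gamma)\le\bar\eta_n\le\gamma$, they give $S(n)\le3/\gamma$. The bound $S(n)\ge1/2$ follows from (ii) if $t_{\rm in}\le n$, and from (a) otherwise. ∎

### A.2 Proof of Theorem 4.1

Work on the event of Proposition A.1 and fix a coordinate. From now on, compute all quantities with $\eta=\bar\eta_n/2$. We first show that
$$\gamma/5\le D_n\le1.05,\qquad r_n^2\le D_n/40.\tag{7}$$
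If $t_{\rm in}\le n$, halving a point of $\mathcal K$ gives $0.5\le D_n\le1.05$ and $r_n^2\le0.0125$. Otherwise, part (a) gives $\gamma/5\le\eta\lambda/2\le D_n\le0.55$, and
$$r_n^2/D_n\le2\eta(\lambda\gamma+1)^2/\lambda\le4\eta\lambda\gamma^2+4\eta=O(\gamma).$$
This proves (7).

Let $\rho=0.4D_n$. We show by induction that, for $n\le t\le T$,
$$D_n/2\le D_t\le D_n,\qquad (|e(t)|-2\sigma)_+\le(1-\rho)^{t-n}|e(n)|.\tag{8}$$
Assume (8) up to some $t<T$. By (7), $|r_n|\le0.163$, so $|z_t|,|g_t|\le0.17$. Using (4),
$$\rho\le H_t\le\sqrt{1.05^2+4\cdot0.17^2}+0.17^2<4/3 .$$
Since $\rho\le0.42$, we get $|1-H_t|\le1-\rho$. Then (5) gives the second part of (8) at time $t+1$.

Next, $|g_j|\le(1-\rho)^{j-n}|r_n|+3\eta\sigma$ for $n\le j\le t$. Hence
$$\sum_{j=n}^tg_j^2\le\frac{2r_n^2}\rho+18\eta^2\sigma^2(T-n)\le\frac18+O\Big(\gamma\ln\frac1{\gamma\sigma}\Big)\le\frac12 .$$
The last inequality uses $\gamma\le c$ and $\gamma\ln(1/\sigma)\le c$. By (3), the first part of (8) holds at time $t+1$.

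Finally, $|e(n)|=|r_n|/\eta\le1/\gamma$ and $\rho\ge0.08\gamma$. The choice of $T$ therefore gives $|e(T)|\le3\sigma$. Since all $\lambda_i\ge1$, summing over coordinates gives $L(T)\le9d\sigma^2/2$. ∎

### A.3 Proof of Theorem 4.3

We use Markov's inequality (Borwein and Erdélyi, 1995, Section 5.1): a real polynomial $q$ of degree at most $T$ satisfies
$$\max_{[0,\kappa]}|q'|\le\frac{2T^2}{\kappa}\max_{[0,\kappa]}|q|.$$

**Lemma A.2.** *Let $T\le\sqrt\kappa/100$ and $h=\kappa/(32T^2)$. Let $p(\lambda)=\prod_t(1-\omega_t\lambda)$ have at most $T$ factors, with $\omega_t\ge0$ and $\sum_t\omega_t\ge1/10$. Then there is a set $J$ of at least $h$ integers in $[5h,\kappa]$ such that, for all $k\in J$ and all $t$,*
$$|p(k)|\ge k/40,\qquad |1-\omega_tk|\ge\omega_th .$$

*Proof.* The polynomial $q(\lambda)=(1-p(\lambda))/\lambda$ has $q(0)=\sum_t\omega_t\ge1/10$. By Markov's inequality, $|q|$ is at least half its maximum on $[0,\kappa]$ within distance $8h$ of a maximizer. So $|q|\ge1/20$ on some interval $[v,v+8h]\subseteq[0,\kappa]$.

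Note that $h\ge300$. On $[v+4h,v+8h]$ we therefore have $|p(\lambda)|\ge\lambda/20-1\ge\lambda/40$. In particular, no root $1/\omega_t$ lies there. Take $J$ to be the set of integers in $[v+5h,v+7h]$. Each is at distance at least $h$ from every root. ∎

**Step 1: an event that does not depend on the schedule.** Set $\xi_i(-1)=1$. Consider the event that, for all $k$ and all $-1\le j<j'<\kappa$,
$$\Big|\frac1{m_k}\sum_{i\in G_k}\xi_i(j)\xi_i(j')\Big|\le\frac1{4\kappa}.$$
Since $m_k\ge\kappa^6$, Hoeffding's inequality bounds its failure probability by $\kappa(\kappa+1)^2e^{-\kappa^4/32}\le e^{-\kappa}$. On this event, Gershgorin's theorem gives
$$\frac1{m_k}\sum_{i\in G_k}\Big(\sum_{j=-1}^{\kappa-1}a_j\xi_i(j)\Big)^2\ge\frac34\|a\|^2\qquad\text{for all }k\text{ and all }a\in\mathbb R^{\kappa+1}.\tag{9}$$
The rest of the proof is deterministic. When $\sigma=0$ the trajectory does not depend on the signs, so the conclusion then holds surely.

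Fix a schedule with $L(T)\le1/8$, and let $M=\max_{t\le T}L(t)$. Suppose, for a contradiction, that $M<10^{-8}\kappa^2/(T^4\ln\kappa)$. Since $M\ge L(0)\ge1/2$, we have
$$M\le\kappa^2,\qquad T\le\sqrt\kappa/100 .$$

**Step 2: the relevant feature.** Write $u=1-\alpha_1\beta_1-\sigma\xi_1$, so that $\alpha_1'=\alpha_1+\eta u\beta_1$ and $\beta_1'=\beta_1+\eta u\alpha_1$. As long as $\sum_{j<t}\eta_j<1/10$, we claim that
$$1\le\alpha_1(t)\le1.02,\qquad 0<\beta_1(t)\le0.12,\qquad 0.87\le u(t)\le1.01 .$$
Indeed, if these bounds hold before time $t$, then both weights are nondecreasing, $\beta_1(t)\le s+0.1\cdot1.01\cdot1.02$, and $\alpha_1(t)\le1+0.1\cdot1.01\cdot0.12$. The bounds on $u(t)$ follow.

At such times $L(t)\ge0.87^2/2>1/8$. So there is a first $t_\star\le T$ with $\tau:=\sum_{t<t_\star}\eta_t\ge1/10$. The last of these steps gives $\alpha_1(t_\star)\beta_1(t_\star)\ge0.87\,\eta_{t_\star-1}$. Since $M\le\kappa^2$, this product is at most $1+\sqrt2\kappa$. Hence
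$$1/10\le\tau\le2\kappa .$$
Apply Lemma A.2 to $p(\lambda)=\prod_{t<t_\star}(1-\eta_t\lambda)$ to obtain $h$ and $J$.

**Step 3: the groups in $J$ stay linear.** Fix $k\in J$. For $i\in G_k$, update (1) reads
$$\beta_i'=(1-\eta k\alpha_i^2)\beta_i-\eta\sigma\alpha_i\xi_i,\qquad \alpha_i'=\alpha_i-\eta\,(k\alpha_i\beta_i^2+\sigma\xi_i\beta_i).\tag{10}$$
Define $a(t)=(a_{-1}(t),\dots,a_{t-1}(t))$ by
$$a_{-1}(t)=s\prod_{l<t}(1-\eta_lk),\qquad a_j(t)=-\sigma\eta_j\prod_{j<l<t}(1-\eta_lk)\quad(0\le j<t).$$
If $\alpha_i$ were frozen at $1$, then $\beta_i(t)$ would equal $\sum_ja_j(t)\xi_i(j)$.

We prove by induction that $|\alpha_i(t)-1|\le\kappa^{-2}$ for all $i\in G_k$ and $t\le t_\star$. Assume this up to time $t$. For $l<t$ we have $|\eta_lk(\alpha_i(l)^2-1)|\le3\eta_l/\kappa$. Lemma A.2 then gives
$$1-\eta_lk\alpha_i(l)^2=(1-\eta_lk)(1+\epsilon_{i,l}),\qquad|\epsilon_{i,l}|\le\frac3{\kappa h}=\frac{96T^2}{\kappa^2}.$$
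Unroll the first recursion in (10). The coefficient of $\xi_i(j)$ is $a_j(t)$ times at most $T$ factors, each within $96T^2/\kappa^2$ of $1$. Its relative error is therefore at most $200T^3/\kappa^2$. Since $\sum_j|a_j(t)|\le\sqrt{2T}\,\|a(t)\|$ and $T^4\le10^{-8}\kappa^2$,
$$\Big|\beta_i(t)-\sum_ja_j(t)\xi_i(j)\Big|\le\frac14\|a(t)\|.\tag{11}$$
By (9) and (11), the root mean square of $\beta_i(t)$ over $G_k$ is at least $\|a(t)\|/2$. So the loss of the group satisfies
$$\frac k2\sum_{i\in G_k}\alpha_i(t)^2\beta_i(t)^2\ \ge\ \frac{k\,m_k}{10}\,\|a(t)\|^2.\tag{12}$$
The left side is at most $M\le\kappa^2$, and $km_k\ge\kappa^7$. Thus $\|a(t)\|^2\le10\kappa^{-5}$, and (11) gives
$$\beta_i(t)^2\le4T\|a(t)\|^2\le\kappa^{-9/2}.$$
The same bound holds at all earlier times. If $t<t_\star$, the second recursion in (10) now gives
$$|\alpha_i(t+1)-1|\le\tau\big(2\kappa\cdot\kappa^{-9/2}+\sigma\kappa^{-9/4}\big)\le4\kappa^{-5/2}+2\kappa^{-9/4}\le\kappa^{-2}$$
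for large $\kappa$. This closes the induction. In particular, (12) holds at $t=t_\star$.

**Step 4: the spike.** For $k\in J$ we have $\|a(t_\star)\|\ge s|p(k)|\ge sk/40$. Summing (12) over $J$,
$$M\ge\sum_{k\in J}\frac{\kappa^8}{10k}\cdot\frac{s^2k^2}{1600}=\frac{\sum_{k\in J}k}{64000\ln\kappa}\ge\frac{5h^2}{64000\ln\kappa}>\frac{10^{-8}\kappa^2}{T^4\ln\kappa}.$$
This is the required contradiction. ∎

### A.4 Proof of Corollary 4.4

Here $\ell=O(a\log\kappa)$, so $s\le\gamma$ for large $\kappa$. Also $5d\sigma^2\le10\kappa^{-2}\le1/8$. Theorem 4.1 gives (i).

For (ii), Theorem 4.3 and $L(0)\le1$ give $B\ge10^{-8}\kappa^2/(T^4\ln\kappa)$, which rearranges to the stated bound. The two failure probabilities sum to at most $2/\kappa$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5.1

Along an eigenvector with eigenvalue $\lambda$, the first $t$ steps multiply the error by $p_t(\lambda)=\prod_{j<t}(1-\eta_j\lambda)$. The full product $p_T$ does not depend on the order of the steps.

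In nondecreasing order, all factors of modulus at most $1$ come before all factors of modulus greater than $1$. Hence
$$|p_t(\lambda)|\le\max\big(1,|p_T(\lambda)|\big).\tag{13}$$
In particular, $p_t(\lambda)^2\le1+p_T(\lambda)^2$. Weighting by the initial loss in each eigendirection and summing proves the claim. ∎

### B.2 Proof of Theorem 5.2

Write $Q=\sum_kk\beta_k^2$. Exact GD is
$$\alpha'=(1-\eta Q)\alpha,\qquad \beta_k'=(1-\eta\alpha^2k)\beta_k,\qquad b'-\nu=(1-\eta)(b-\nu).$$

**(i)** As a function of $\eta_0$, the value $Q(1)$ is continuous, is less than $1$ at $\eta_0=0$, and tends to infinity. Choose $\eta_0$ with $Q(1)=1$, and let $\eta_1=1$. Then $\alpha(2)=0$ and $b(2)=\nu$, so $L(2)=0$.

**(ii)** Let $M=\max_{t\le T}L(t)/\nu^2$, and suppose the bound fails. As in Appendix A.3, $M\le\kappa^2$ and $T\le\sqrt\kappa/100$.

While $\sum_{j<t}\eta_j<1/5$, we have $|b(t)-\nu|\ge0.8\nu$, so $L(t)>\nu^2/8$. Hence there is a first $t_\star\le T$ with $\tau=\sum_{t<t_\star}\eta_t\ge1/5$. The bound on $M$ gives $0.8\,|1-\eta_{t_\star-1}|\le\sqrt2\kappa$, so $\tau\le2\kappa$.

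Whenever $\alpha(t)\in[0.9,1]$, we have $Q(t)\le2M\nu^2/0.81\le2.5\kappa^{-2}$. By induction, $1-5/\kappa\le\alpha(t)\le1$ for all $t\le t_\star$.

The effective steps $\omega_t=\eta_t\alpha(t)^2$, $t<t_\star$, therefore sum to at least $1/10$. Moreover, $\beta_k(t_\star)=p(k)\beta_k(0)$ exactly, with $p$ as in Lemma A.2. That lemma gives
$$M\ge\frac{0.81}2\sum_{k\in J}\frac1{4k\ln\kappa}\cdot\frac{k^2}{1600}\ge\frac{2h^2}{6400\ln\kappa}>\frac{10^{-8}\kappa^2}{T^4\ln\kappa},$$
a contradiction.

**(iii)** Let $T=\lceil3\sqrt\kappa\rceil$, let $C_T$ be the Chebyshev polynomial of degree $T$, and set
$$p(\lambda)=C_T\Big(\frac{\kappa+2-2\lambda}{\kappa-2}\Big)\Big/C_T\Big(\frac{\kappa+2}{\kappa-2}\Big).$$
Then $p(0)=1$, all roots of $p$ lie in $(2,\kappa)$, and $|p|\le1$ on $[0,\kappa]$. Let $\omega_0\le\dots\le\omega_{T-1}\le1/2$ be the reciprocals of the roots, and take $\eta_t=\omega_t/\alpha(t)^2$.

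By (13), $Q(t)\le Q(0)\le\nu^2$. By induction, $1-T\nu^2\le\alpha(t)\le1$ and $\omega_t\le\eta_t\le1$. Neither term of the loss ever exceeds its initial value, so $L(t)\le L(0)$ throughout.

Also $|b(T)-\nu|\le\nu\,p(1)$ and $\beta_k(T)=p(k)\beta_k(0)$. Therefore
$$L(T)\le L(0)\max_{[1,\kappa]}p^2=L(0)\,p(1)^2 .$$
As $\kappa\to\infty$, $p(1)\to\cosh(6)/\cosh(6\sqrt2)<1/10$. Thus $L(T)\le\nu^2/8$ for large $\kappa$. ∎
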